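# One Index for Every Cutoff: Tight Bounds on Simultaneous Ranked Recall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** An index maps features to categories with nonnegative weights and ranks the categories by total score. Madani and Connor showed that, with a single feature, one index maximizes recall at every rank cutoff. We determine how much of this survives with many features. The measure is the factor by which the best single index falls short, at some cutoff, of an index tuned to that cutoff. We take the worst case over data sets with $K$ categories and nonnegative real feature values. With no constraint on out-degree, the factor is $\Theta((\log K/\log\log K)^2)$. For $m$ cutoffs its worst-case value is $m^2$, in the limit where no single category or feature vector has appreciable mass. Under any fixed bound on out-degree, and with no free bias terms, the factor for all cutoffs rises to $\Theta(\sqrt{K/\log K})$. The lower bounds are unconditional and apply to every index, however it is learned.

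## 1. Introduction

A system that chooses among thousands of categories usually returns a ranked list, and its users read that list to different depths. A tagger takes the first entry, a suggestion box shows five, and a second-stage classifier may examine hundreds. One would like a single list to serve them all.

Madani and Connor [MC07] produce such lists with a sparse index from features to categories. Their algorithms start from the case of one feature. There, ordering the categories by frequency is optimal for recall at every cutoff and for harmonic rank (their Lemma 3.1). With many features they again learn one index and evaluate it under all of these measures.

We ask how far that lemma extends. Given a data set, is there always one index that comes close to the best attainable recall at every cutoff?

The answer depends strongly on sparsity. An unconstrained index can divide its effort among $m$ cutoffs by giving each a $1/m$ share of the instances and a $1/m$ share of the categories. We construct data on which both losses are unavoidable, so the price is $m^2$. Serving all cutoffs costs $\Theta((\log K/\log\log K)^2)$.

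This division requires features that connect to many categories. When the out-degree is bounded by a constant, the price is $\Theta(\sqrt{K/\log K})$. It remains polynomial in $K$ for out-degrees up to $K^{1-\epsilon}$. In both hard examples the competing indices have out-degree 1. Both examples use real feature values and instances with at least $K$ active features.

Section 2 defines the problem and states the results. Section 3 builds an unconstrained index that serves all cutoffs, and Section 4 gives the hard data sets. Section 5 discusses related work, and Section 6 concludes. Appendix A proves the upper bound under an out-degree constraint.

## 2. The Simultaneous Ranking Problem

### 2.1. Data Sets and Indices

A *data set* is a finite multiset of instances $(x,y)$. Here $x$ is a nonzero vector of nonnegative feature values, and the label $y$ lies in $[K]=\{1,\dots,K\}$. The number of features is arbitrary. The *mass* of a set of instances is its proportion of the data set. The mass of a category is the mass of the instances with that label.

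As in [MC07], an *index* is a nonnegative matrix $W=(w_{f,c})$ whose positive entries are its edges. Its *out-degree* is the largest number of edges leaving a feature. Category $c$ has column $w_c$ and score $w_c\cdot x$, with no separate bias term. Categories with positive score are *retrieved* and listed by decreasing score, with ties going to the smaller category number. A category that is not retrieved has rank $\infty$.

### 2.2. Performance Criteria

The recall $R_k(W)$ is the mass of instances whose label has rank at most $k$. Let $R_k^d$ be its maximum over indices of out-degree at most $d$, where $d=\infty$ means no constraint. Connecting every feature to one category shows that $R_1^d$ is at least the mass of any category. We study

$$\rho_d(K)=\sup_{\text{data sets}}\ \min_{W\text{ of out-degree}\le d}\ \max_k\ \frac{R_k^d}{R_k(W)}.$$

The mean reciprocal rank equals $\sum_{k\ge1}R_k/(k(k+1))$. An index within a given factor of optimal at all cutoffs is therefore within the same factor for harmonic rank.

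### 2.3. Results

**Theorem 2.1.** $\rho_\infty(K)=\Theta\big((\log K/\log\log K)^2\big)$.

Rescaling $x$ does not change its ranking, so we call $x/\|x\|_1$ the *point* of an instance. Let $\mu$ be the largest mass of a single point or a single category.

**Theorem 2.2.**

(a) *For every data set and any $m$ cutoffs $k_1,\dots,k_m$, some unconstrained index has $R_{k_j}\ge R^\infty_{k_j}/m^2-4\mu$ for all $j$.*

(b) *For every $m$ and $\epsilon>0$ there are cutoffs $k_1,\dots,k_m$ and a constant $\gamma>0$ with the following property. For all large $K$, there is a data set with $\mu\le2/K$ and all $R^1_{k_j}\ge\gamma$ on which every index has $R_{k_j}\le(1/m^2+\epsilon)R^1_{k_j}$ for some $j$.*

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that, for all $K\ge2$ and all finite $d\ge1$,*

$$c\sqrt{\frac{K}{d\ln K}}\ \le\ \rho_d(K)\ \le\ C\sqrt{\frac{K}{\ln K}}.$$

## 3. Combining Indices

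In this section the out-degree is unconstrained and $\|x\|_1=1$. Any family of affine scores can then be realized by an index. We fold each constant term into its column and add one large number to all weights.

### 3.1. The Case of a Single Point

We use the lemma of [MC07] in the following form.

**Lemma 3.1.** *Among instances that share a point, listing the categories by decreasing frequency maximizes recall at every cutoff.*

*Proof.* These instances all receive the same list, and its recall at $k$ is the total frequency of its first $k$ entries. □

### 3.2. Routing

Fix a linear function $t$ that takes distinct values on the points of the data set. An *interval* is a set of points that are consecutive in the order of $t$.

**Lemma 3.2.** *Let $I_1,\dots,I_n$ be disjoint intervals, $A_1,\dots,A_n$ disjoint sets of categories, and $W_1,\dots,W_n$ indices. There is an index that, at every point of $I_i$, lists $A_i$ first, in the order of the scores of $W_i$.*

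*Proof.* Discard empty intervals and number the rest from left to right. Choose $t_i$ strictly between $I_i$ and $I_{i+1}$, and put $g_i=\sum_{l<i}(t-t_l)$. On $I_i$, the function $g_i$ strictly exceeds every other $g_l$. Give $c\in A_i$ its $W_i$-score plus $Mg_i$, with $M$ large. Give all remaining categories a sufficiently negative constant score. □

*Proof of Theorem 2.2(a).* Consider $m$ measures on a row of items, where each item has measure at most $\mu$. Spread each item over a unit segment. The moving-knife procedure [DS61] gives disjoint segments, the $j$th carrying at least $1/m$ of the $j$th measure. Dropping the at most two partly included items from a segment costs at most $2\mu$.

Let $W_j$ be optimal at $k_j$, and let $Z_j$ be the set of instances whose label it ranks within $k_j$. Divide the points using the masses of the sets $Z_j$, obtaining intervals $I_j$. Then divide the categories using the part of each $Z_j$ that lies in $I_j$, obtaining sets $A_j$. Lemma 3.2 gives

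$$R_{k_j}\ge\frac{R^\infty_{k_j}/m-2\mu}{m}-2\mu.\qquad\square$$

### 3.3. All Cutoffs

We must now remove the additive error. We also use the fact that keeping a random $1/m$ of the categories improves the ranks of those kept. This lets us space the cutoffs by a growing ratio.

*Proof of the upper bound in Theorem 2.1.* Let $m$ be the least integer, above a large absolute constant, for which $B=\lfloor\sqrt m\rfloor$ satisfies $B^m\ge K$. Then $m=O(\log K/\log\log K)$. Put $k_j=B^j$ and $P_j=R^\infty_{k_j}$. By monotonicity it suffices to achieve

$$R_{k_{j-1}}\ge P_j/(32m^2)\qquad(j=1,\dots,m).\tag{1}$$

**Selecting cutoffs.** Let $\nu$ be the largest mass of a category. Select the first $j\ge1$ with $P_j>32m^2\nu$. Then repeatedly select the next $j$ for which $P_j$ is at least twice the last selected value. Call the selected set $J$.

If $1\notin J$, we finish the construction by moving the heaviest category to first place at every point. This gives (1) whenever $P_j\le32m^2\nu$. If $1\in J$, there is no such $j$ and we make no such move. It remains to obtain $R_{k_{j-1}}\ge P_j/(8m^2)$ for $j\in J$, since this gives (1) for the skipped values as well.

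**Dividing the points.** For $j\in J$, define $W_j$ and $Z_j$ as before, and put $\tau_j=P_j/(2m)$. If some point carries $Z_j$-mass at least $\tau_j$, reserve one such point as the *region* of $j$ and attach the frequency order to it. Several values of $j$ may share a reserved point.

For the other values of $j$, sweep the points from left to right while growing an interval. When its $Z_j$-mass reaches $\tau_j$ for some unserved $j$, make it the region of that $j$, attach $W_j$, and start a new interval. On meeting a reserved point, discard the current interval and start again after that point.

Every $j$ is served. Otherwise there are at most $m-1$ restarts, each consuming $Z_j$-mass less than $2\tau_j$, and the final interval has $Z_j$-mass less than $\tau_j$. The total would be less than $P_j$.

Let $Z'_j$ consist of the instances in the region of $j$ whose label has rank at most $k_j$ in the attached order. Its mass is at least $\tau_j$. For reserved points this follows from Lemma 3.1.

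**Dividing the categories.** Place the categories independently and uniformly in $m$ bins. Give each region its own bin and apply Lemma 3.2. Call an instance of $Z'_j$ *kept* if its label lies in the bin of its region.

The kept mass has mean $M_j\ge P_j/(2m^2)$ and variance at most $\nu M_j$. It falls below $M_j/2$ with probability at most $8m^2\nu/P_j$. The selected $P_j$ at least double each time, so these probabilities sum to less than $1/2$.

Put $r_1=1$ and $r_j=k_{j-1}-1$ for $j\ge2$. A kept instance is *spoiled* if at least $r_j$ of the categories preceding its label are in the same bin. For $j=1$ this has conditional probability at most $B/m$. For $j\ge2$ the probability is at most

$$\Big(\frac{ek_j}{r_jm}\Big)^{r_j}\le\Big(\frac{2eB}{m}\Big)^4.$$

By Markov's inequality, the probability that some $j$ has spoiled mass above $M_j/4$ is $O(m^{-1/2})<1/2$.

So some assignment leaves every $j\in J$ with kept, unspoiled mass at least $M_j/4\ge P_j/(8m^2)$. Those labels have rank at most $k_{j-1}$, even after the final move of the heaviest category. □

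## 4. Hard Data Sets

We describe both examples as distributions. The events "$W$ ranks $y$ within $k$" are Boolean combinations of a bounded number of halfspaces, so they form a class of finite VC dimension. By uniform convergence [VC71], a large finite sample reproduces every $R_k(W)$ to any prescribed additive error. The bounds therefore transfer to finite data sets.

### 4.1. With an Out-Degree Constraint

In this example the label is marked by a tiny increase in one feature, while unrelated features occasionally take large values. To detect the increase, an index must keep many categories at comparable scores. Some of those categories are then pushed to the top by the large values.

*Proof of the lower bound in Theorem 2.3.* Put $\kappa=\lceil3\sqrt{dK\ln K}\rceil$. We may assume $\kappa\le K/2$, since otherwise the claim follows from $\rho_d\ge1$. In particular $d\le\kappa$. Let

$$q=\kappa/K,\qquad M=4K^3,\qquad\delta=K^{-5}/8.$$

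There are $K$ features. Draw a background vector $x^0$ with independent coordinates. With probability $q$ a coordinate is a *spike*, uniform on $[M,2M]$, and otherwise it equals 1. Draw $y$ uniformly and independently, and set $x=x^0+\delta e_y$.

For $r\le\kappa$, consider the index that connects feature $c$ to category $c$ with weight 1, for each $c\le\lfloor r/(2q)\rfloor$. If $y$ is one of these categories, only spikes can precede it, and their expected number is at most $r/2$. Hence

$$R_r^1\ge\frac{\lfloor r/(2q)\rfloor}{2K}\ge\frac{r}{8\kappa}.$$

We show that every index of out-degree at most $d$ has $R_r\le4r/K$ for some $r\in[d,\kappa]$. Its loss is then at least $K/(32\kappa)$, as required.

Put $\beta_c=\sum_fw_{f,c}$ and $s_c=w_c\cdot x^0\ge\beta_c$. The actual score of $c$ lies in $[s_c,(1+\delta)s_c]$. Call $c$ *lifted* if $s_c>2\beta_c$. We claim that

$$\Pr[y\text{ is lifted and has rank at most }r]\le(r+d)/K.\tag{2}$$

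Call the background *generic* if there is no triple $(f,c,c')$ in which $f$ is a spike, $w_{f,c}>0=w_{f,c'}$, and

$$|s_c-s_{c'}|\le4\delta KMw_{f,c}.$$

The value of the spike is uniform, so a given triple has this property with probability at most $8\delta K$. The background is thus generic with probability at least $1-1/K$.

If $c$ is lifted, spikes contribute more than half of $s_c$, so some spike $f$ has $s_c\le4KMw_{f,c}$. In a generic background, every $c'$ with $|s_{c'}-s_c|\le\delta s_c$ is then a neighbor of $f$. There are at most $d$ such categories, including $c$.

If $c$ also has rank at most $r$ when $y=c$, then at most $r-1$ categories have $s_{c'}>(1+\delta)s_c$. So at most $r-1+d$ categories have $s_{c'}\ge s_c$. At most $r-1+d$ categories $c$ can have this last property. Since $y$ is independent of the background, (2) follows.

Now order the categories so that $\beta_{(1)}\ge\dots\ge\beta_{(K)}$. A retrieved category that is not lifted has score less than $4\beta_c$.

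**Case 1: $\beta_{(2r)}\le\beta_{(r)}/4$ for some $r\in[d,\kappa]$.** An unlifted label outside the first $2r$ categories of this order is either not retrieved or preceded by the first $r$. With (2), this gives $R_r\le4r/K$.

**Case 2: there is no such $r$.** Then $\beta_{(d)}>0$, and repeated doubling gives

$$\beta_{(\kappa)}\ge\beta_{(d)}/(4\kappa^2)\ge\beta_{(d)}/K^2.$$

For each of the first $\kappa$ categories, choose a feature of largest weight into it. That weight is at least $\beta_{(d)}/K^3$. If the chosen feature is a spike, the category scores at least $4\beta_{(d)}$.

The number of these categories whose chosen feature is a spike is a sum of independent variables in $[0,d]$, one for each feature. Its mean is $\kappa q\ge9d\ln K$. By the Chernoff bound, it is at least $d$ except with probability $1/K$. In that event no unlifted label outside the first $d-1$ categories has rank at most $d$. With (2), $R_d\le3d/K$. □

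### 4.2. Removing the Constraint

We now use $m$ blocks of $K$ features. The *background* is

$$x_{j,c}=N_j-\sigma_jU_{j,c},$$

where $N_j$, $\sigma_j$ and $U_{j,c}$ are uniform on $[2,3]$, $[1,2]$ and $[0,1]$ respectively, and all are independent. An instance of *type $j$* is obtained by drawing $y$ uniformly and multiplying $U_{j,y}$ by a parameter $\theta_j\in(0,1]$. For small $\theta_j$, the label is near the top of block $j$. The variables $N_j$ and $\sigma_j$ prevent a linear function from predicting where that top is.

**Lemma 4.1.** *Let $K$ be large and $m\le\ln K$. For every index there is a type $j$ on which the label has rank at most $\sqrt K$ with probability at most $1/m^2+K^{-1/100}$.*

The proof shows that, apart from small errors, each category can serve only one type and each background can serve only one type.

Norms below are Euclidean. For $g\ne0$ and $U$ uniform on a unit cube, the density of $g\cdot U$ is symmetric and unimodal. By Ball's cube slicing theorem [Bal86], it is at most $\sqrt2/\|g\|$. Conditioning on all $N_j$ and $\sigma_j$ gives

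$$\Pr\big[|v\cdot x|\le u\|v\|\big]\le3u\qquad(v\ne0,\ u>0).\tag{3}$$

*Proof.* We rank all categories by score, retrieved or not, which can only help the index. Let $o_j$ be the probability to be bounded. Put $n=\lfloor K^{1/12}\rfloor$ and $\delta=n^{-1/2}$.

**Step 1: pivots.** For a set $P$ of $n$ categories and $c\notin P$, let $z_c$ be the probability that $c$ precedes all of $P$ on the background. Let $\xi_j$ be the probability that $P$ meets the first $\lfloor\sqrt K\rfloor$ places on an instance of type $j$. For random $P$, the mean of $K^{-1}\sum_{c\notin P}z_c$ is at most $1/(n+1)$, and the mean of $\xi_j$ is at most $n/\sqrt K$. Fix $P$ with

$$K^{-1}\sum_{c\notin P}z_c+\sum_j\xi_j\le2/n.\tag{4}$$

We call the members of $P$ *pivots*, and write $p^*$ for the pivot ranked first on the background.

A category $c\notin P$ is *ordinary* if

$$|(w_p-w_{p'})_{j,c}|\le n^{-4}\|w_p-w_{p'}\|$$

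for all $j$ and all pivots $p,p'$. All but at most $n+n^{10}$ categories are ordinary.

The background is *stable* if $|(w_p-w_{p'})\cdot x|>2mn^{-4}\|w_p-w_{p'}\|$ for all pivots with $w_p\ne w_{p'}$. By (3), it is unstable with probability $\eta=O(m/n^2)$. If it is stable and $c$ is ordinary, no change to $U_{1,c},\dots,U_{m,c}$ within $[0,1]$ alters the order of the pivots.

**Step 2: what success requires.** For an ordinary $c$ and a pivot $p$, define

$$\lambda_j=(w_c-w_p)_{j,c},\qquad G=(w_c-w_p)\cdot x,\qquad H_j=G+\sigma_j\lambda_jU_{j,c}.$$

We display the arguments $(c,p)$ when needed. The quantity $H_j$ is the lead that $c$ would have over $p$ if $U_{j,c}$ were 0, so it does not depend on $U_{j,c}$.

Call the pair $(c,p)$ *$j$-aligned* if

$$\lambda_j>0,\qquad\lambda_j\ge n^{-2}\|w_c-w_p\|,\qquad|\lambda_i|\le\lambda_j/2\ \text{ for all }i\ne j.$$

Let $E_{j,c}$ be the event that $(c,p^*)$ is $j$-aligned and satisfies $0\le H_j\le2\delta\lambda_j$.

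Suppose the background is stable, and $c$ precedes all pivots after $U_{j,c}$ is multiplied by $\theta_j$ but not before. For the pair $(c,p^*)$ we then have $\lambda_j>0$, $H_j\ge0$ and $|G|\le2\lambda_j$. Also $p^*=p_c$, where $p_c$ denotes the first pivot when all of $U_{1,c},\dots,U_{m,c}$ are set to 0. Note that $p_c$ is independent of these variables. The event $E_{j,c}$ can now fail in only three ways.

1. *$\lambda_j<n^{-2}\|w_c-w_{p^*}\|$.* Applying (3) to each pivot bounds the probability by $O(1/n)$.

2. *$H_j>2\delta\lambda_j>0$.* For the pair $(c,p_c)$, this event is independent of $U_{j,c}$. Together with stability and $U_{j,c}\le\delta$, it implies that $c$ precedes all pivots on the background. Its probability is therefore at most $(z_c+\eta)/\delta$.

3. *$0\le H_j\le2\delta\lambda_j$, but $|\lambda_i|>\lambda_j/2>0$ for some $i\ne j$.* For the pair $(c,p_c)$, the quantity $H_j$ is then affine in $U_{i,c}$ with absolute slope above $\lambda_j/2$. Summing over $i$, the probability is at most $4m\delta$.

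Let $a_j$ be the number of ordinary $c$ for which $E_{j,c}$ holds, divided by $K$. Averaging over the label and using (4),

$$o_j\le\mathbb E\,a_j+O(m\delta).\tag{5}$$

**Step 3: one type per category.** Suppose that $(c,p)$ is $j$-aligned and $(c,p')$ is $i$-aligned, with $\lambda:=\lambda_j(c,p)\ge\lambda_i(c,p')$. Then $\|w_p-w_{p'}\|\le2n^2\lambda$. Since $c$ is ordinary,

$$|\lambda_j(c,p)-\lambda_j(c,p')|\le2\lambda/n^2\le\delta\lambda.$$

If $i\ne j$, alignment gives $|\lambda_j(c,p')|\le\lambda/2$, a contradiction. So $i=j$.

Let $A_j$ be the set of ordinary categories that are $j$-aligned with some pivot. These sets are disjoint, and $a_j\le\alpha_j:=|A_j|/K$.

For $c\in A_j$, let $\Lambda_c$ be the largest $\lambda_j(c,p)$ over aligned pivots $p$. The last display shows that every aligned pivot has $\lambda_j(c,p)\ge(1-\delta)\Lambda_c$. Thus $E_{j,c}$ implies

$$\big|(w_c-w_{p^*})\cdot x+\sigma_j\Lambda_cU_{j,c}\big|\le4\delta\Lambda_c.\tag{6}$$

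**Step 4: one type per background.** Take $c\in A_j$ and $c'\in A_i$ with $i\ne j$, and assume $\Lambda:=\Lambda_c\ge\Lambda_{c'}$. If both $E_{j,c}$ and $E_{i,c'}$ hold, subtracting the two expressions in (6) cancels the pivot:

$$\big|(w_c-w_{c'})\cdot x+\sigma_j\Lambda U_{j,c}-\sigma_i\Lambda_{c'}U_{i,c'}\big|\le8\delta\Lambda.\tag{7}$$

Condition on all blocks except $j$. Let $\Delta$ be block $j$ of $w_c-w_{c'}$, let $s$ be the sum of its entries, and put $g=\Delta-\Lambda e_c$. With $U_j=(U_{j,1},\dots,U_{j,K})$, the expression in (7) is a constant plus

$$sN_j-\sigma_j\,(g\cdot U_j).$$

If $|s|\ge\Lambda/2$, the randomness of $N_j$ bounds the probability of (7) by $32\delta$.

Otherwise $g\cdot U_j$ has mean $(s-\Lambda)/2$, which is at least $\Lambda/4$ in absolute value. By symmetry and unimodality, its density on $[-\Lambda/8,\Lambda/8]$ is at most $4/\Lambda$. So $|g\cdot U_j|\ge\sqrt\delta\Lambda$ except with probability $8\sqrt\delta$. When this holds, the randomness of $\sigma_j$ bounds the probability of (7) by $16\sqrt\delta$.

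Summing over $c$ and $c'$ gives $\mathbb E[a_ia_j]=O(\sqrt\delta)\,\alpha_i\alpha_j$ for $i\ne j$.

**Step 5: the two shares.** On each background choose a type with the largest $a_j$, and let $\pi_j$ be the probability that $j$ is chosen. When $j$ is not chosen, $a_j^2\le\sum_{i\ne j}a_ia_j$. By Jensen's inequality and Step 4,

$$\mathbb E\,a_j\le\alpha_j\pi_j+O(\delta^{1/4}).$$

The Cauchy–Schwarz inequality gives $\sum_j\sqrt{\alpha_j\pi_j}\le1$, so some $j$ has $\alpha_j\pi_j\le1/m^2$. For this $j$, (5) gives $o_j\le1/m^2+O(K^{-1/96})$. □

It remains to make each type decisive at its own cutoff.

*Proof of Theorem 2.2(b) and of the lower bound in Theorem 2.1.* For an integer $Q\ge2$, put

$$k_j=Q^{3(j-1)},\qquad\theta_j=k_j/(QK),$$

and suppose $k_m\le\sqrt K$. Draw type $j$ with probability $b_j$ proportional to $Q^j$.

Consider the index that connects feature $(j,c)$ to category $c$ with weight 1, for every $c$. On type $j$, the expected number of categories that precede the label is at most $k_j/Q$. Hence

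$$R^1_{k_j}\ge(1-1/Q)\,b_j.$$

Now take any index, and take the type $j$ given by Lemma 4.1. The types $i<j$ have total mass at most $2b_j/Q$.

Type $i$ has the law of a background with an independent label, conditioned on the event $U_{i,y}\le\theta_i$. For $i>j$, its label therefore has rank at most $k_j$ with probability at most $k_j/(K\theta_i)=Q^{1-3(i-j)}$. These types contribute at most $2b_j/Q$ to $R_{k_j}$. Altogether,

$$\frac{R_{k_j}}{R^1_{k_j}}\le\frac{1/m^2+K^{-1/100}+4/Q}{1-1/Q}.$$

For Theorem 2.2(b), fix a large $Q$ and let $K$ grow. Labels are uniform and sampled points are almost surely distinct, so a large sample has $\mu\le2/K$.

For Theorem 2.1, take $m=\lfloor\ln K/(12\ln\ln K)\rfloor$ and $Q=m^2$. Then $k_m\le m^{6m}\le\sqrt K$, and the ratio is $O(1/m^2)$. □

## 5. Related Work and Discussion

The index model, the recall measures and the single-feature lemma come from [MC07]; see also the later article [MCG09]. That work proves that maximizing accuracy under an out-degree constraint is NP-hard. The obstacle found here is of a different kind, since it persists with unlimited computation and data.

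For unrestricted score functions there is no conflict between cutoffs, because sorting by conditional probability is optimal for all of them. Lapin, Hein and Schiele [LHS16] study losses for top-$k$ error and observe that softmax training is competitive for all $k$ at once. The closest negative result that we know is due to Yang and Koyejo [YK20]. They show that cross entropy can fail to be top-$k$ consistent when the scores are restricted to be linear. That result concerns the minimizer of one loss, whereas Theorem 2.1 covers all linear classifiers and gives the order of the unavoidable loss. We know of no earlier bounds on $\rho_d(K)$.

Asking one solution to be good at every size is familiar from other settings, such as the robust matchings of Hassin and Rubinstein [HR02]. Several of our tools are also borrowed. Lemma 3.2 is a variant of the simulation of trees of halfspaces by multiclass linear classifiers, due to Daniely, Sabato and Shalev-Shwartz [DSS12]. The divisions in Section 3 adapt the moving knife of [DS61]. The thinning of categories in Section 3.3 and Appendix A follows the sampling idea of Clarkson and Shor [CS89].

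## 6. Conclusions

The simultaneous optimality of the frequency order extends to many features only approximately. Without an out-degree constraint, the worst-case loss is $\Theta((\log K/\log\log K)^2)$. With a fixed out-degree it is $\Theta(\sqrt{K/\log K})$. The constraint that makes an index efficient can therefore make the choice of target cutoff far more consequential.

Our upper bounds are existence results that start from indices optimal at individual cutoffs. We have not determined the loss for Boolean features or short instances, or its exact dependence on an out-degree that grows with $K$.

## A. The Upper Bound under an Out-Degree Constraint

*Restricting* an index to a set of categories means deleting all edges into the other categories.

**Lemma A.1.** $R^d_k\le ek\,R^d_1$.

*Proof.* Restrict an index optimal at $k$ to a random set that contains each category with probability $1/k$. A label of rank at most $k$ becomes first with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. □

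*Proof of the upper bound in Theorem 2.3.* We may assume that $K$ is large. The symbol $\gtrsim$ hides absolute positive constants. Put

$$L=\lceil\sqrt{K/\ln K}\rceil,\qquad h=\lceil K/L\rceil,\qquad\ell=100+\lceil3h/L\rceil=O(\ln K).$$

Let $a=R_1^d$, $b=R^d_{3h}$ and $g=R^d_K$. Every category has mass at most $a$. We want $R_k\gtrsim R^d_k/L$ for all $k$.

If $a\ge g/L$, an index attaining $a$ suffices. So assume $a<g/L$. In each case below we arrange $R_{3h}\gtrsim g/L$, which serves all $k\ge3h$.

**Padding.** Give each feature $d$ slots, and regard the edges of any index as occupying distinct slots. Let $V$ attain $g$, and let $Z$ be the set of instances whose label it retrieves. Assign to each instance of $Z$ the slot of one edge of $V$ from an active feature to its label.

An instance of $Z$ is *free* for an index $W'$ if $W'$ has no edge into its label, leaves its slot empty, and retrieves at most $2h$ categories on it.

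Suppose the free mass is $\gtrsim g$. Take the free instances whose labels are the $h$ most frequent among free instances. Add their assigned edges to $W'$ with tiny weights. The out-degree stays at most $d$, no finite rank changes, and $R_{3h}\gtrsim gh/K\ge g/L$. We call this *padding* $W'$.

Given an index $W$, a category *blocks* an instance of $Z$ if it is the label, or if the edge of $W$ in the assigned slot leads to it. At most two categories block any instance.

**Case 1: $a\ge b/(8000L)$.** Here $R_1\gtrsim a$ serves all $k\le3h$.

Suppose first that some category $c$ has mass at least $a/10$. Each slot is assigned $Z$-mass at most $a$. We can therefore split the features into two sets, the first slots of each carrying $Z$-mass at most $g/2+a$. One of the sets contains an active feature of at least half the instances of $c$. Connect that set to $c$ through its first slots. Then $R_1\ge a/20$ and the free mass is at least $g/2-2a$, so padding finishes the construction.

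Otherwise let $W$ attain $a$. Multiplying each column $c$ by $1-c\epsilon$, for tiny $\epsilon$, removes ties among positive scores without changing any list. Split the categories into three parts, each carrying correctly classified mass at least $a/5$. Let $A$ be a uniformly random part.

- Suppose $W$ retrieves at most $h$ categories on at least half of $Z$. Restrict $W$ to $A$. Each of those instances is free with probability at least $1/3$, so padding succeeds for some choice of $A$.
- Suppose instead that $W$ retrieves more than $h$ categories on at least half of $Z$. Keep the columns in $A$ and permute the others uniformly. On such an instance, each of the top $h$ columns goes to the label with probability at least $1/(3K)$. So some outcome has $R_h\ge gh/(6K)$.

In both situations $R_1\ge a/5$.

**Case 2: $a<b/(8000L)$.** It suffices to find an index with

$$\text{free mass}\ge g/2,\qquad R_\ell\gtrsim b/L,\qquad R_1\gtrsim bK^{-2/3},\tag{8}$$

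and then to pad it. The second condition serves $\ell\le k\le3h$. The third serves $k<\ell$, since Lemma A.1 gives $R_k^d/L\le e\ell a/L=O(b\ln^2K/K)$.

Let $W$ attain $b$, and let $Z'$ be the set of instances whose label it ranks within $3h$.

Suppose first that some $3h$ categories carry half of $Z'$. Split them into $L$ groups of size at most $\ell$. At most four groups block more than half of $Z$, and these carry mass at most $4\ell a=o(b)$. Some other group therefore carries $Z'$-mass at least $b/(3L)$. Restrict $W$ to that group. Then multiply by a large number the column of the member that carries the most $Z'$-mass. This gives $R_\ell\ge b/(3L)$ and $R_1\ge b/(3L\ell)$, so (8) holds.

Otherwise restrict $W$ to a random set that contains each category independently with probability $p=1/(100L)$. Let $\mathcal G$ be the event that the free mass is at least $g/2$ and $R_\ell\ge pb/8$. For $z\in Z'$, let $B_z$ be the event that its label is kept and no category preceding that label is kept. Then

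$$\Pr[B_z]\ge p(1-p)^{3h}\ge pK^{-1/10}.$$

At most eight categories block $Z$-mass $g/4$ or more. Ignore the instances $z$ with these labels, which have total mass $o(b)$. For any other $z$, condition on $B_z$. This fixes the status of at most $3h$ categories, exactly one of which is kept. The following then hold.

- By Markov's inequality, more than $2h$ categories are kept with probability at most $0.01$.
- The kept categories other than the label of $z$ block expected $Z$-mass at most $2pg$. This mass exceeds $g/4$ with probability $o(1)$.
- The instances of $Z'$ whose labels are not among the fixed categories have mass $b'\ge b/2$. The mass of those with kept labels has mean $pb'$ and variance at most $apb'$. It falls below $pb'/2$ with probability at most $4a/(pb')\le0.1$.
- Each such label has, in expectation, at most $1+3hp\le\ell/100$ kept predecessors. So the expected mass of kept labels with rank above $\ell$ is at most $pb'/100$. It exceeds $pb'/4$ with probability at most $0.04$.

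Hence $\Pr[\mathcal G\mid B_z]\ge1/2$. The event $B_z$ puts the label of $z$ first, so summing over $z$ gives

$$\mathbb E[R_1\mathbf 1_{\mathcal G}]\gtrsim bpK^{-1/10}\gtrsim bK^{-2/3}.$$

Some outcome therefore satisfies (8). □

## Bibliography

[Bal86] K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97, 1986.

[CS89] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[DS61] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 68, 1961.

[DSS12] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*, 2012. arXiv:1205.6432.

[HR02] R. Hassin and S. Rubinstein. Robust matchings. *SIAM Journal on Discrete Mathematics*, 15, 2002.

[LHS16] M. Lapin, M. Hein, and B. Schiele. Loss functions for top-k error: Analysis and insights. In *CVPR*, 2016.

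[MC07] O. Madani and M. Connor. Ranked recall: Efficient classification by efficient learning of indices that rank. Technical Report YR-2007-3, Yahoo! Research, 2007.

[MCG09] O. Madani, M. Connor, and W. Greiner. Learning when concepts abound. *Journal of Machine Learning Research*, 10:2571–2613, 2009.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

[YK20] F. Yang and S. Koyejo. On the consistency of top-k surrogate losses. In *ICML*, 2020.
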